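\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\nsw}{NSW}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lnm}{\ln^{-}}
\newcommand{\one}{\mathbf{1}}

\title{A $7/4$-Approximation for Asymmetric Nash Social Welfare\\
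under Rado and Gross Substitutes Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the asymmetric Nash social welfare (NSW) problem, indivisible items are divided among agents so as to maximize a weighted geometric mean of their values. For Rado valuations, Garg, Husi\'c and V\'egh obtained the approximation factor $256\gamma^3$ when the weights lie in $[1,\gamma-1]$, and the factor $772$ when they are equal. To our knowledge, the best factor published since then is $3.56+\eps$, even for equal weights. It is inherited from the larger class of submodular valuations.

We give a deterministic polynomial-time $1.746$-approximation algorithm for arbitrary weights. It applies to all monotone gross substitutes valuations given by value oracles, and in particular to Rado valuations. The algorithm rounds a concave relaxation iteratively. It keeps one budget equation for each agent, and exchanges this equation for laminar constraints once the fractional bundle of the agent has become simple enough.
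\end{abstract}

\section{Introduction}
The Nash social welfare is a standard objective for dividing indivisible items. It rewards both efficiency and fairness, and its maximizers do not depend on the units in which the agents report their values. An instance has a set $\G$ of $m$ items and a set $\A$ of $n$ agents. Agent $i$ has a monotone valuation $v_i:2^\G\to\Z_+$ with $v_i(\emptyset)=0$, and a rational weight $w_i>0$. We normalize the weights to sum to one. The task is to find a partition $(S_i)_{i\in\A}$ of $\G$ that maximizes
\[
\nsw(S)=\prod_{i\in\A}v_i(S_i)^{w_i}\,.
\]
We write $\opt$ for the maximum. The problem is called \emph{symmetric} if the weights are equal, and \emph{asymmetric} (or weighted) in general.

\paragraph{Computational complexity}
The symmetric problem is NP-hard to approximate below $1.069$ for additive valuations~\cite{GHM}, and below $e/(e-1)$ for submodular valuations~\cite{GKK}. For symmetric additive instances, the first constant factor is due to Cole and Gkatzelis~\cite{CG}. Barman, Krishnamurthy and Vaish~\cite{BKV} reached $e^{1/e}+\eps\approx1.445$, and Viswanathan~\cite{Vis} recently went slightly below $e^{1/e}$. Feng and Li~\cite{FL} obtained $e^{1/e}+\eps$ for additive valuations with arbitrary weights.

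Garg, Husi\'c and V\'egh~\cite{GHV} studied \emph{Rado valuations}. This subclass of the gross substitutes (GS) valuations contains the assignment (OXS) valuations and the weighted matroid rank functions. Their main theorem gives the factor $256\gamma^3$ if the weights, before normalization, lie in $[1,\gamma-1]$. For the symmetric case they obtain about $772$.

Later improvements for this class came from algorithms for all submodular valuations. In the symmetric case, Li and Vondr\'ak~\cite{LV} obtained $380$, and Garg, Husi\'c, Li, V\'egh and Vondr\'ak~\cite{GHLVV} obtained $4+\eps$. Feng, Hu, Li and Zhang~\cite{FHLZ} removed the dependence on the weights, with the factor $233+\eps$. Bei, Feng, Hu, Li and Zhang~\cite{BFHLZ} lowered this to $3.56+\eps$. We know of no better published factor for GS, Rado, or OXS valuations, even in the symmetric case.

\paragraph{Our contributions}
We show that the exchange structure of GS valuations allows a factor well below two, for all weights.

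\begin{theorem}[Main]\label{thm:main}
There is a deterministic $1.746$-approximation algorithm for the asymmetric Nash social welfare problem with monotone gross substitutes valuations given by value oracles. Its running time is polynomial in $n$, $m$, and the encoding length of the weights and of the values $v_i(\G)$.
\end{theorem}

Rado valuations are monotone and GS, and they can be evaluated by weighted matroid intersection. Hence the factor $256\gamma^3$ of~\cite{GHV} can be replaced by $1.746$.

\begin{corollary}\label{cor:rado}
There is a deterministic polynomial-time $1.746$-approximation algorithm for the asymmetric Nash social welfare problem with Rado valuations, given by integer edge costs and matroid rank oracles.
\end{corollary}

Table~\ref{tab} compares these bounds with earlier ones. We obtain nothing new for additive valuations or for general submodular valuations.

\begin{table}[h]
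\centering
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Reference} & \textbf{Valuations} & \textbf{Symmetric} & \textbf{Asymmetric}\\ \hline\hline
\cite{GHV} & Rado & $772$ & $256\gamma^3$\\ \hline
\cite{GHLVV} & Submodular & $4+\eps$ & $O(n\max_i w_i)$\\ \hline
\cite{BFHLZ} & Submodular & $3.56+\eps$ & $3.56+\eps$\\ \hline
Theorem~\ref{thm:main} & GS, including Rado & $1.746$ & $1.746$\\ \hline
\end{tabular}
\caption{Approximation factors that apply to Rado valuations.}\label{tab}
\end{table}

\subsection{Main ideas}
We start from the water-filling relaxation that Feng, Hu and Li~\cite{FHL} introduced for additive valuations, and extend it to GS valuations through the concave closure. It gives each agent a \emph{level} $h_i$. Items worth at least $h_i$ are large, and they enter the logarithmic objective linearly. The number of large items, plus the value of the other items in units of $h_i$, equals one. We call this the \emph{budget equation} of the agent.

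For additive valuations, such a solution can be rounded by the method of Shmoys and Tardos~\cite{ST}, as in~\cite{FL,FHL}. That method groups the items of each agent by value and picks one item per group. A GS valuation brings matroid constraints of its own, and these cross the groups. Together with the item constraints, we would have to intersect three matroids.

We therefore keep the matroid constraints and the budget equations, and use iterative rounding~\cite{LRS}. As in the iterative refinement of Linhares, Olver, Swamy and Zenklusen~\cite{LOSZ}, we split the matroids along tight sets. At a vertex, the fractional bundle of some agent then consists of \emph{pairs} of alternative items and at most two other parts, each of constant size. Counting tight constraints is also the source of the sparse solutions in~\cite{GHV}.

There may be many pairs, and the choices in them may be arbitrarily correlated. We treat a pair with values $a\ge b$ according to its ratio. If $a\ge2b$, we drop the constraint that links the two items. Receiving both then yields $a\ge\frac23(a+b)$. If $a<2b$, we keep the constraint. The total value of all such pairs varies by a factor of at most two, whatever the correlation. It remains to choose laminar constraints for the few other parts, after which the budget equation can be deleted. The logarithm of the resulting factor is, up to rounding,
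\[
\max_{0<t\le1}\ t\ln\frac{2-t}{t}=0.5569\ldots\,.
\]
Here $t$ should be thought of as the probability that the agent gets no large item and also gets the worse item of every remaining pair.

\subsection{Further related work}
\paragraph{Nash social welfare}
For subadditive valuations with demand queries, the symmetric problem admits a constant factor~\cite{DLRV}. Chen, Feng, Hu, Li and Zhang~\cite{CFHLZ} give a factor for the asymmetric problem that depends on the entropy of the weights, and show that a dependence on the weights is necessary.

\paragraph{Matroids and rounding}
The splitting operation of~\cite{LOSZ} is also used in~\cite{Hard}, for fair rounding under hard matroid intersection constraints. Our passage from GS valuations to matroids uses the fact that the demanded sets at uniformly increased prices form matroid quotients. Such quotients are well known in discrete convex analysis, see~\cite{BLS}. We prove the statement that we need.

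\paragraph{Organization of the paper}
Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:overview} states the lemmas for the four phases and derives Theorem~\ref{thm:main} from them. Sections~\ref{sec:p1}--\ref{sec:p4} prove these lemmas, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We write $v_{ij}=v_i(\{j\})$, and $S+j$, $S-j$ for adding and removing an element. For a vector $x$, we let $x(T)=\sum_{j\in T}x_j$, and $x|_T$ is obtained by setting the coordinates outside $T$ to zero. The characteristic vector of $S$ is $\chi_S$. We let $\lnm t=\ln\min\{1,t\}$; this function is concave and nondecreasing. We assume $\opt>0$, since otherwise every allocation is optimal.

The base polytope of a matroid on $L$ with rank function $\rk$ consists of the vectors $x\ge0$ with $x(T)\le\rk(T)$ for all $T\subseteq L$ and $x(L)=\rk(L)$. Submodular function minimization separates over this polytope and finds tight sets. The incidence matrix of the union of two laminar families is totally unimodular. See~\cite{Sch} for these facts. We use the ellipsoid method~\cite{GLS} to compute optimal vertices and optimal dual solutions of linear programs given by separation oracles.

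\subsection{Valuation functions}
For prices $p$, let $\D(p)$ be the family of sets that maximize the utility $v(S)-p(S)$.

\begin{definition}[\cite{KC}]\label{def:gs}
A valuation $v$ is \emph{gross substitutes} if, whenever $p'\ge p$ and $S\in\D(p)$, some member of $\D(p')$ contains $\{j\in S:p'_j=p_j\}$.
\end{definition}

A \emph{Rado valuation} is specified by a bipartite graph between $\G$ and the ground set of a matroid, with costs on the edges. The value of $S$ is the largest cost of a matching between a subset of $S$ and an independent set. Such valuations are GS~\cite{GHV}.

The GS property is preserved by scaling, by restriction to a subset of the items, and by adding items of zero marginal value. Every GS valuation $v$ has the following properties; see the survey~\cite{PL}.
\begin{enumerate}[label=(G\arabic*)]
\item\label{g:sub} It is submodular~\cite{GS}, and hence subadditive.
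\item\label{g:ex} Let $j\in X\setminus Y$. Then $v(X)+v(Y)\le v(X-j)+v(Y+j)$, or there is a $k\in Y\setminus X$ with $v(X)+v(Y)\le v(X-j+k)+v(Y+j-k)$~\cite{FY}. If $|X|=|Y|$, then the second alternative holds~\cite{MS}.
\item\label{g:greedy} For any prices $p$ and any size $s$, the maximizers of $v(S)-p(S)$ among the sets of size $s$ are the bases of a matroid, by~\ref{g:ex}. The greedy algorithm finds one of them.
\end{enumerate}

\subsection{Continuous valuation functions}
For a monotone valuation $v$ and $y\in[0,1]^\G$, the concave closure is given by the dual pair
\begin{equation}\label{eq:closure}
\begin{aligned}
\bar v(y)&=\max\Big\{\sum_S\lambda_Sv(S):\ \sum_S\lambda_S\chi_S\le y,\ \sum_S\lambda_S=1,\ \lambda\ge0\Big\}\\
&=\min\big\{p^\top y+u:\ p\ge0,\ \ p(S)+u\ge v(S)\ \ \forall S\subseteq\G\big\}\,.
\end{aligned}
\end{equation}
For GS valuations, \ref{g:greedy} gives a separation oracle for the second program, so both can be solved in polynomial time. The function $\bar v$ is concave and monotone, and $\bar v(\chi_S)=v(S)$. Intersecting each $S$ in the first program with $T$ and using subadditivity, we get
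\begin{equation}\label{eq:lip}
\bar v(y)\le\bar v(y|_T)+\sum_{j\notin T}y_j\,v(\{j\})\,.
\end{equation}

\subsection{Simple upper bounds}
Throughout, $\kappa=0.557$. Note that $\frac{3}{2e}<\kappa$ and $e^\kappa<1.7455$.

\begin{lemma}\label{lem:simple}
For $t,N,k>0$ we have $t\ln(N/t)\le t(\ln k-1)+N/k$. In particular, $t\ln(N/t)\le N/e$, and $t\ln\frac{2-t}{t}\le\kappa$ for $0<t\le1$.
\end{lemma}
\begin{proof}
The first bound is $\ln s\le s-1$ for $s=N/(kt)$. The second is the case $k=e$. For the third, take $N=2-t$ and $k=2/\kappa$. The bound becomes $t(\ln k-1-1/k)+\kappa$, and $\ln k-1<0.2784<1/k$.
\end{proof}

\section{Overview of the approach}\label{sec:overview}
The algorithm has four phases. The last two alternate until the solution is integral.
\begin{enumerate}[label={\bf Phase \Roman*},align=left,leftmargin=*]
\item Solve a concave relaxation and find a level for each agent.
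\item Replace each valuation by a matroidal model.
\item Simplify the models until some agent has small excess.
\item Settle this agent, by replacing its model with laminar constraints.
\end{enumerate}
Let $\eps>0$ be a small rational constant. We first treat logarithms as exact, and account for their rounding in the proof of Theorem~\ref{thm:main}.

\subsection{Phase I: Finding the levels}
\begin{lemma}\label{lem:levels}
In polynomial time we can find levels $h_i>0$ and vectors $z_i,y_i\in\R_+^\G$ with $\sum_i(z_{ij}+y_{ij})\le1$ for all $j\in\G$, such that
\begin{enumerate}[label=(\roman*)]
\item $z_i$ is supported on $\{j:v_{ij}\ge h_i\}$, and $y_i$ is supported on $\{j:v_{ij}<h_i\}$;
\item $z_i(\G)+\bar v_i(y_i)/h_i=1$ for every $i\in\A$;
\item $\sum_iw_i\big(\ln h_i+\sum_{j:v_{ij}\ge h_i}z_{ij}\ln(v_{ij}/h_i)\big)\ge\ln\opt-\eps$.
\end{enumerate}
\end{lemma}
The levels stay fixed from now on.

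\subsection{Phase II: Reduction to matroidal models}
We will give each agent some private dummy items of zero marginal value. They are treated like all other items. The variables of our linear programs are indexed by \emph{elements}. An element is a copy of an item and belongs to one agent. A set of elements is \emph{proper} if it does not contain two copies of the same item. We identify a proper set with its set of items.

\begin{definition}\label{def:block}
A \emph{block} $(L,\M,p,\rho)$ consists of a set $L$ of elements, a matroid $\M$ on $L$, a vector $p\in\R_+^L$, and a monotone submodular function $\rho$ on $L$ with $\rho(\emptyset)=0$, such that
\begin{equation}\label{eq:span}
\rho(I)=\rho(T)\qquad\text{whenever $I$ is a maximal independent subset of $T\subseteq L$.}
\end{equation}
Its \emph{value} on a set $S$ is the maximum of $p(I)+\rho(I)$ over the independent sets $I\subseteq S\cap L$. A loopless block of rank one is a \emph{slot}, and its elements have \emph{costs} $c_j=p_j+\rho(L)$.
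\end{definition}
The value of a slot on $S$ is the largest cost in $S\cap L$, or zero if $S\cap L=\emptyset$. Any nonnegative costs define a slot, by taking $p=c$ and $\rho=0$.

\begin{definition}\label{def:model}
A \emph{model} for agent $i$ is a set $E_i$ of elements, partitioned into parts of three kinds.
\begin{itemize}
\item \emph{Large elements} $j$, which satisfy $v_{ij}\ge h_i$. They have cost $c_j=1$ and \emph{bonus} $\beta_j=\ln(v_{ij}/h_i)$.
\item \emph{Cut pairs}, each consisting of two elements with costs $a$ and $b$, where $a\ge2b\ge0$.
\item Blocks.
\end{itemize}
Elements that are not large must satisfy $v_{ij}\le h_i$, and their bonus is zero. Elements outside the blocks are \emph{free}. For $S\subseteq E_i$, let $R(S)$ be the sum of the number of large elements in $S$, the largest cost in $S$ from each cut pair that meets $S$, and the values of the blocks on $S$. We require
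\begin{equation}\label{eq:valid}
v_i(S)\ge h_iR(S)\qquad\text{for every proper $S\subseteq E_i$ without large elements.}
\end{equation}
The polytope $\cP_i$ of the model consists of the vectors $x\in[0,1]^{E_i}$ that lie in the base polytope on each block and satisfy the \emph{budget equation}
\begin{equation}\label{eq:budget}
\sum_{j\text{ free}}c_jx_j+\sum_{\text{blocks }(L,\M,p,\rho)}\Big(\rho(L)+\sum_{j\in L}p_jx_j\Big)=1\,.
\end{equation}
\end{definition}
Applying \eqref{eq:valid} to singletons shows that all costs are at most one, and that $p_j\le1$ for every element of a block that is not a loop.

\begin{lemma}\label{lem:model}
Given the output of Lemma~\ref{lem:levels}, we can construct in polynomial time, for each agent $i$, a model with at most $2m$ elements and a point $x_i\in\cP_i$ with the following properties. The model has one copy of each item of $\G$, and the large elements are those with $v_{ij}\ge h_i$. The point $x_i$ equals $z_i$ on the large elements and is at most $y_i$ on the other items of $\G$. The rank functions and the functions $\rho$ can be evaluated in polynomial time.
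\end{lemma}

\subsection{Phase III: Simplifying the models}
A model is \emph{reduced} at $x\in\cP_i$ if every block $L$ with $|L|\ge2$ satisfies the following conditions.
\begin{enumerate}[label=(R\arabic*)]
\item\label{r:tight} $x(T)<\rk(T)$ for all $\emptyset\ne T\subsetneq L$.
\item\label{r:two} If $L$ has rank two, then $|L|\ge5$.
\item\label{r:pair} If $|L|=2$, then the costs $a\ge b$ of its elements satisfy $a<2b$.
\end{enumerate}
Condition~\ref{r:tight} for $T=\{j\}$ and $T=L-j$ gives $0<x_j<1$ for all $j\in L$. So the block is loopless and $0<\rk(L)<|L|$. In particular, a block with two elements is a slot, as presupposed in~\ref{r:pair}. We call such a block a \emph{balanced pair}. The \emph{excess} of the agent at $x$ is
\[
\big|\{j\text{ free}:0<x_j<1\}\big|+\sum_{\text{blocks }L:\ |L|\ge2}(|L|-2)\,.
\]

\begin{lemma}\label{lem:simplify}
We can test in polynomial time whether a model is reduced at $x\in\cP_i$. If it is not, a polynomial-time \emph{simplification step} produces a new model and a point of its polytope, with the same total mass on each item and the same bonus $\beta^\top x$. Starting from the model of Lemma~\ref{lem:model}, every sequence of such steps, taken at arbitrary points, has length $O(m)$. All numbers in the models have polynomial encoding length.
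\end{lemma}

Each agent is either \emph{active} or \emph{settled}, and initially all are active. Agent $i$ has a polytope $\cQ_i$ and an affine function $\ell_i$. For an active agent, $\cQ_i=\cP_i$ and $\ell_i(x_i)=\beta^\top x_i-\kappa$. For a settled agent, $\cQ_i$ is a \emph{laminar polytope}. By this we mean a subset of $[0,1]^{E_i}$ defined by integer lower and upper bounds on $x(T)$, for the sets $T$ of a laminar family. We maintain the program
\begin{equation}\tag{LP}\label{lp}
\begin{aligned}
\max\quad&\sum_{i\in\A}w_i\big(\ln h_i+\ell_i(x_i)\big)\\
\text{s.t.:}\quad&x_i\in\cQ_i&&\forall i\in\A\\
&x(\text{copies of }j)\le1&&\text{for every item }j\,.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:count}
Let $x$ be a vertex of \eqref{lp}. If no agent is active, then $x$ is integral. If some agent is active and the models of all active agents are reduced at $x$, then some active agent has excess at most two.
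\end{lemma}

\subsection{Phase IV: Settling an agent}
\begin{lemma}[Key settling lemma]\label{lem:settle}
Suppose that the model of agent $i$ is reduced at $x\in\cP_i$ and has excess at most two. After replacing at most one element by two copies that share its $x$-value, we can find in polynomial time a laminar polytope $\cQ$ containing $x$ and an affine function $\ell$ such that
\begin{enumerate}[label=(\roman*)]
\item $\ell(x)\ge\beta^\top x-\kappa$, and
\item $\ln(v_i(S)/h_i)\ge\ell(\chi_S)$ for every proper set $S$ with $\chi_S\in\cQ$.
\end{enumerate}
\end{lemma}

These lemmas imply the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:levels} and~\ref{lem:model}, the initial program \eqref{lp} has value at least $\ln\opt-\kappa-\eps$. While some agent is active, we compute an optimal vertex $x$. If the model of an active agent is not reduced at $x$, we apply a simplification step to it. Otherwise Lemma~\ref{lem:count} gives an active agent $i$ of excess at most two. We settle $i$, taking $\cQ_i$ and $\ell_i$ from Lemma~\ref{lem:settle}. In both cases, $x$ yields a feasible solution of the new program whose value is no smaller.

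After $O(nm)$ rounds all agents are settled, and an optimal vertex is integral. It selects proper sets $S_i$ that use disjoint sets of items. By Lemma~\ref{lem:settle}(ii),
\[
\sum_iw_i\ln v_i(S_i)\ \ge\ \sum_iw_i\big(\ln h_i+\ell_i(\chi_{S_i})\big)\ \ge\ \ln\opt-\kappa-\eps\,.
\]
We discard the dummy items and assign the unused items arbitrarily.

Logarithms occur as coefficients in the relaxation of Section~\ref{sec:p1}, in the objective of \eqref{lp}, and in the program that defines $\ell$ in Section~\ref{sec:affine}. We evaluate each of them to within $\eps/(m+1)$. This changes the bounds in Lemma~\ref{lem:levels}(iii) and Lemma~\ref{lem:settle} by $O(\eps)$. Each agent is settled once, and the weights sum to one, so the total error is $O(\eps)$. The approximation factor is $e^{\kappa+O(\eps)}$, which is below $1.746$ for a small enough constant $\eps$.
\end{proof}

\section{Phase I: Finding the levels}\label{sec:p1}
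For $h>0$ and $y\in[0,1]^\G$, define
\[
\Phi_i^h(y)=\ln h-1+\sum_{j:\,v_{ij}>h}y_j\Big(1+\ln\frac{v_{ij}}h\Big)+\frac1h\,\bar v_i\big(y|_{\{j:\,v_{ij}\le h\}}\big)\,.
\]
This function is concave in $y$. For additive valuations it is the function used in~\cite{FHL}, and our discretization of $h$ also follows that paper.

\begin{lemma}\label{lem:phi}
If $v_i(S)>0$, then $\Phi_i^h(\chi_S)\ge\ln v_i(S)$. If $h'\ge h$, then $\Phi_i^{h'}(y)\le\Phi_i^h(y)+\ln(h'/h)$.
\end{lemma}
\begin{proof}
Let $g(t)=t$ on $[0,1]$ and $g(t)=1+\ln t$ for $t\ge1$. This function is increasing and concave with $g(0)=0$, so it is subadditive. Also, $1+\ln t\le g(t)\le t$. With $S'=\{j\in S:v_{ij}\le h\}$, property~\ref{g:sub} gives
\[
1+\ln\frac{v_i(S)}h\le g\Big(\frac{v_i(S)}h\Big)\le\sum_{j\in S\setminus S'}g\Big(\frac{v_{ij}}h\Big)+\frac{v_i(S')}h\,.
\]
This is the first claim. For the second, consider an item with $h<v_{ij}\le h'$. It contributes at least $y_j$ to $\Phi_i^h$. By \eqref{eq:lip}, it adds at most $y_jv_{ij}/h'\le y_j$ to $\Phi_i^{h'}$. Apart from $\ln h$, the remaining terms do not increase with $h$.
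\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $\mathcal H_i$ be the set of powers of $1+\eps$ in $[1,(1+\eps)v_i(\G)]$. Consider the program
\begin{equation}\tag{Relaxation}\label{relax}
\begin{aligned}
\max\quad&\sum_iw_it_i\\
\text{s.t.:}\quad&t_i\le\Phi_i^h(\hat y_i)&&\forall i\in\A,\ h\in\mathcal H_i\\
&\hat y_i(\G)\ge1,\quad\sum_{i'}\hat y_{i'j}\le1&&\forall i\in\A,\ j\in\G\\
&\hat y\ge0,\quad\hat y_{ij}=0\text{ if }v_{ij}=0\,.
\end{aligned}
\end{equation}
By \eqref{eq:closure}, this is a linear program with a polynomial-time separation oracle. Take an optimal allocation and remove from each bundle the items with $v_{ij}=0$. This does not change the values, so by Lemma~\ref{lem:phi} the program has value at least $\ln\opt$. Let $(t,\hat y)$ be an optimal solution.

Fix an agent $i$, and define
\[
s(h)=\sum_{j:\,v_{ij}>h}\hat y_{ij}+\frac1h\bar v_i\big(\hat y_i|_{\{j:\,v_{ij}\le h\}}\big)\,,\qquad
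s^-(h)=\sum_{j:\,v_{ij}\ge h}\hat y_{ij}+\frac1h\bar v_i\big(\hat y_i|_{\{j:\,v_{ij}<h\}}\big)\,.
\]
The function $s$ is right-continuous with left limits $s^-$, and $s(v_i(\G))\le1$. Let $h_i$ be the least $h\ge1$ with $s(h)\le1$. We can compute it exactly, because $s$ is affine in $1/h$ between consecutive values $v_{ij}$. We have $s^-(h_i)\ge1$. For $h_i>1$ this follows from the minimality of $h_i$. For $h_i=1$ it follows from $\hat y_i(\G)\ge1$, as the values are integers.

Let $y_i$ be the restriction of $\hat y_i$ to the items with $v_{ij}<h_i$. Let $z_{ij}=\hat y_{ij}$ if $v_{ij}>h_i$, let $z_{ij}=\lambda\hat y_{ij}$ if $v_{ij}=h_i$, and let $z_{ij}=0$ otherwise. The left-hand side of (ii) is at most $s(h_i)\le1$ for $\lambda=0$, and it equals $s^-(h_i)\ge1$ for $\lambda=1$. So we can choose $\lambda\in[0,1]$ such that (ii) holds.

Finally, pick $h'\in\mathcal H_i$ with $h_i\le h'\le(1+\eps)h_i$. By Lemma~\ref{lem:phi},
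\[
t_i-\eps\le\Phi_i^{h_i}(\hat y_i)=\ln h_i-1+s(h_i)+\sum_{j:\,v_{ij}>h_i}z_{ij}\ln\frac{v_{ij}}{h_i}\,.
\]
Since $s(h_i)\le1$, the weighted sum of these inequalities gives (iii).
\end{proof}

\section{Phase II: Reduction to matroidal models}\label{sec:p2}
The sets in an optimal solution of \eqref{eq:closure} are demanded at the same prices $p$. On these sets, the valuation equals $p$ plus a constant utility. The function $\rho$ bounds from below how much of this utility remains when items are missing.

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Fix an agent $i$. The items with $v_{ij}\ge h_i$ become large elements, and on them we set $x_i=z_i$. There are no cut pairs. Let $\G'$ be the set of the other items of $\G$, and let $L$ consist of $\G'$ and $|\G'|$ dummy items. The function $v(S)=v_i(S\cap\G')/h_i$ is a GS valuation on $L$. We make $L$ a single block.

Solve \eqref{eq:closure} for $v$ on $\G'$ at the point $y_i$, obtaining $\lambda$ and $(p,u)$. Give the dummy items price zero. By complementary slackness, every set in the support of $\lambda$ is in $\D(p)$ and has utility $u$. Pad these sets with dummy items to size $|\G'|$, and let $x_i=\sum_S\lambda_S\chi_S$ on $L$. By~\ref{g:greedy}, the members of $\D(p)$ of size $|\G'|$ are the bases of a matroid $\M$ on $L$. The point $x_i$ lies in its base polytope, it is at most $y_i$ on $\G'$, and
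\begin{equation}\label{eq:pu}
u+\sum_{j\in L}p_jx_{ij}=\bar v_i(y_i)/h_i\,.
\end{equation}

For $T\subseteq L$ and $t\ge0$, let
\[
\psi_T(t)=\max_{S\subseteq T}\big(v(S)-p(S)-t|S|\big)\,.
\]
This function is convex and piecewise linear in $t$, and it is zero for large $t$. If $t>0$ is not a breakpoint, then all maximizers have size $-\psi_T'(t)$. Hence, for all but finitely many $t>0$, the family $\D_t=\D(p+t\one)$ is the family of bases of a matroid, by~\ref{g:greedy}. Its rank function is $\rk_t(T)=\max_{S\in\D_t}|S\cap T|$. Define
\[
\rho(T)=\int_0^\infty\rk_t(T)\,dt\,.
\]
This function is monotone and submodular, and $\rho(L)=-\int_0^\infty\psi_L'(t)\,dt=\psi_L(0)=u$. The budget equation now follows from \eqref{eq:pu} and Lemma~\ref{lem:levels}(ii).

\emph{Condition \eqref{eq:valid}.} Let $I$ be independent in $\M$. Take $S\in\D_t$ with $|S\cap I|=\rk_t(I)$, and raise the prices outside $I$ until no demanded set contains an item outside $I$. By Definition~\ref{def:gs}, some maximizer in $\psi_I(t)$ contains $S\cap I$. Thus $-\psi_I'(t)\ge\rk_t(I)$ for almost all $t$, which gives $\psi_I(0)\ge\rho(I)$. Apply the same argument at $t=0$ to a basis of $\M$ containing $I$. It shows that $I$ itself is a maximizer in $\psi_I(0)$. Therefore $v(I)\ge p(I)+\rho(I)$, and \eqref{eq:valid} follows by monotonicity.

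\emph{Condition \eqref{eq:span}.} Let $I$ be a maximal independent subset of $T$, and extend it to a basis $Y$ of $\M$. Then $Y\cap T=I$. Fix $t>0$. Among the sets $X\in\D_t$ with $|X\cap T|=\rk_t(T)$, choose one that minimizes $|X\setminus Y|$. Suppose that there is a $j\in(X\cap T)\setminus Y$, and apply~\ref{g:ex}. Consider the sum of the utility of $X$ at prices $p+t\one$ and the utility of $Y$ at prices $p$. The first alternative would increase this sum by at least $t$, which is impossible. So there is a $k\in Y\setminus X$ with $X-j+k\in\D_t$ and $Y+j-k\in\D(p)$. The latter set is a basis of $\M$. Since $I+j$ is dependent, we must have $k\in I\subseteq T$. But then $X-j+k$ contradicts the choice of $X$. Hence $X\cap T\subseteq I$, and $\rk_t(I)=\rk_t(T)$. Integrating gives \eqref{eq:span}.

\emph{Evaluation.} The greedy algorithm gives the largest utility for each size, and hence the at most $|L|$ breakpoints of $\psi_L$. Between two breakpoints, $\D_t$ consists of the best sets of one fixed size. For a small $\delta>0$ of polynomial encoding length, the greedy algorithm at prices $p-\delta\chi_T$ finds such a set with the largest intersection with $T$. This evaluates $\rk_t(T)$, and thus $\rho(T)$. The rank function of $\M$ is evaluated in the same way.
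\end{proof}

\section{Phase III: Simplifying the models}\label{sec:p3}
\subsection{The simplification steps}
\begin{proof}[Proof of Lemma~\ref{lem:simplify}]
We test \ref{r:tight} by submodular function minimization, and then \ref{r:two} and \ref{r:pair} directly. There is one kind of step for each condition. No step increases $R$ on a proper set, so \eqref{eq:valid} is preserved. No step changes the left-hand side of \eqref{eq:budget} at the current point.

\emph{Splitting a block.} Suppose that $x(T)=\rk(T)$ for some $\emptyset\ne T\subsetneq L$. We replace the block by two blocks, keeping $p$. The first is the restriction to $T$. The second has ground set $L\setminus T$, matroid $\M/T$, and function $\rho'(X)=\rho(X\cup T)-\rho(T)$. As $T$ is tight, $x$ lies in both base polytopes.

To check \eqref{eq:span} for the second block, let $I$ be a maximal independent subset of $X$ in $\M/T$. Let $I_0$ be a maximal independent subset of $T$. Then $I\cup I_0$ is a maximal independent subset of $X\cup T$ in $\M$. So $\rho(I\cup T)\ge\rho(I\cup I_0)=\rho(X\cup T)$, and $\rho'(I)=\rho'(X)$.

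If $I_1$ and $I_2$ are independent in the two new blocks, then $I_1\cup I_2$ is independent in $\M$. By submodularity, $\rho(I_1\cup I_2)\ge\rho(I_1)+\rho'(I_2)$. So $R$ does not increase. The budget is unchanged because $\rho(T)+\rho'(L\setminus T)=\rho(L)$.

\emph{Dissolving a block of rank two.} Suppose that $L$ satisfies \ref{r:tight}, has rank two, and has at most four elements. Every parallel class has mass less than one, and $x(L)=2$. So there are at least three classes, and at most one of them has two elements. By \eqref{eq:span}, we have $\rho(\{j\})=\rho(C)$ for each element $j$ of a class $C$. Let $C$ be a class that minimizes $\rho(C)$, and put
\[
u_1=\min\{\rho(C),\rho(L)/2\}\,,\qquad u_2=\rho(L)-u_1\,.
\]
Every $j\in L$ has $\rho(\{j\})\ge u_1$. An element $j\notin C$ forms a basis with any element of $C$, so $\rho(\{j\})+\rho(C)\ge\rho(L)$. Together with $\rho(\{j\})\ge\rho(C)$, this gives $\rho(\{j\})\ge u_2$.

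List the elements with $C$ first. If another class has two elements, list that class last. Divide the list into two parts of mass one each, replacing the element at the boundary by two copies if necessary. The first part contains all of $C$, and the only class that can meet both parts is a single, copied element. The two parts become slots, with costs $p_j+u_1$ in the first and $p_j+u_2$ in the second.

Each cost is at most the old value $p_j+\rho(\{j\})$. Two elements from different slots that are not copies of each other form a basis of $\M$. Their costs sum to its old value $p_j+p_k+\rho(L)$. So $R$ does not increase on proper sets. The budget is unchanged because $u_1+u_2=\rho(L)$.

\emph{Cutting a pair.} If a slot has two elements, with costs $a\ge2b$, we declare it a cut pair. This changes neither $R$ nor the left-hand side of \eqref{eq:budget} at $x$.

\emph{Number of steps.} A dissolving step moves at least three elements out of the blocks of rank at least two, permanently, and creates at most one element. So there are at most $m$ such steps and at most $3m$ elements. Each split increases the number of parts, and no element is cut twice. This gives $O(m)$ steps. Every block is a minor of the initial block or arises from a slot made in a dissolving step. Thus all numbers are formed from a constant number of values of the initial $p$ and $\rho$.
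\end{proof}

\subsection{An agent with small excess}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
If all agents are settled, then their constraints form one laminar family and the item constraints form another. So $x$ is integral by total unimodularity.

Now suppose that there are $n'\ge1$ active agents. Let $F$ be the set of elements with $0<x_j<1$, and let $F_i=F\cap E_i$. Since $x$ is a vertex, there are $|F|$ tight constraints whose restrictions to $F$ are linearly independent. We bound their number by type.

A tight item constraint that meets $F$ contains at least two elements of $F$. These constraints are disjoint, so there are at most $|F|/2$ of them.

The chosen constraints of a settled agent $i$ restrict to a laminar family of subsets of $F_i$, each of integer mass. Remove from each set its maximal proper subsets in the family. What remains is nonempty by linear independence, and it has integer mass. So it has at least two elements. The remainders are disjoint, and hence there are at most $|F_i|/2$ such constraints.

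Let an active agent $i$ have $k_i$ blocks with at least two elements. By \ref{r:tight}, it contributes at most one constraint for each of these blocks, together with its budget equation. Altogether,
\[
|F|\le\frac{|F|}2+\sum_{i\text{ settled}}\frac{|F_i|}2+\sum_{i\text{ active}}(k_i+1)\,.
\]
This rearranges to $\sum_{i\text{ active}}(|F_i|-2k_i)\le2n'$, and $|F_i|-2k_i$ is the excess of $i$.
\end{proof}

\section{Phase IV: Settling an agent}\label{sec:p4}
We now prove Lemma~\ref{lem:settle}. We find laminar constraints under which \emph{every} random bundle with marginals $x$ has a good expected logarithmic value. The function $\ell$ then comes from linear programming duality. Probability is used only in the analysis. All random variables have finite support, and no independence is assumed.

\subsection{An averaging lemma}
In the next lemma, $W$ stands for the value of the balanced pairs and $U$ for the rest of the bundle.

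\begin{lemma}\label{lem:avg}
Let $u,W_0\ge0$ be constants. Let $U$ and $W$ be random variables with $U\ge u$ and $W_0\le W\le2W_0$. Put
\[
\Gamma=\min\big\{\tfrac32U,\ U+u,\ \tfrac32u+1\big\}\,.
\]
If $\Ex\Gamma+\Ex W\ge1$, then $\Ex\lnm(U+W)\ge-\kappa$.
\end{lemma}
\begin{proof}
If $u=W_0=0$, then $\Gamma=\min\{U,1\}$, and the hypothesis forces $U\ge1$. So assume that $V=u+W$ is positive. Let $D=U-u$ and
\[
q=\Gamma-\tfrac32u=\min\big\{\tfrac32D,\ D+\tfrac u2,\ 1\big\}\in[0,1]\,.
\]
We first show that
\begin{equation}\label{eq:point}
\lnm(V+D)\ge(1-q)\lnm V\,.
\end{equation}
This is clear if $V+D\ge1$. Otherwise we need $\ln(1+D/V)\ge q\ln(1/V)$. If $D\le V$, then concavity and $V\ln(1/V)\le1/e$ give
\[
\ln(1+D/V)\ge\frac DV\ln2\ge(e\ln2)\,D\ln\frac1V\ge\frac32D\ln\frac1V\,.
\]
If $V\le D\le1-V$, consider $\ln(1+D/V)-(D+V/2)\ln(1/V)$ as a function of $D$. It is concave, it is nonnegative at $D=V$ by the last display, and it equals $(V/2)\ln(1/V)\ge0$ at $D=1-V$. As $q\le D+V/2$, this proves \eqref{eq:point}.

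Let $P=\Ex(1-q)$ and $\bar W=\Ex W$. If $P=0$, then we are done by \eqref{eq:point}. Otherwise the hypothesis gives $0<P\le\frac32u+\bar W$. With $\lambda=\frac32u/(\frac32u+\bar W)$, we get
\[
V\ge\lambda\cdot\frac{2P}3+(1-\lambda)\cdot\frac{PW}{\bar W}\,,
\]
where the second term is omitted if $\bar W=0$. By \eqref{eq:point} and concavity, it suffices to prove that $\Ex[(1-q)\lnm X]\ge-\kappa$ for $X=2P/3$ and for $X=PW/\bar W$. For the first choice, the expectation is $P\ln(2P/3)\ge-\frac3{2e}>-\kappa$.

For the second, let $\xi=2-W/W_0\in[0,1]$ and $\pi=\Ex\xi$. Then
\[
X=\xi\cdot\frac P{2-\pi}+(1-\xi)\cdot\frac{2P}{2-\pi}\,.
\]
Let $A=\ln\frac{2-\pi}P\ge0$ and $A'=\max\{0,A-\ln2\}$. Concavity gives $-\lnm X\le A'+\xi(A-A')$. Hence
\[
-\Ex[(1-q)\lnm X]\le PA'+\min\{P,\pi\}(A-A')\,.
\]
We bound the right-hand side by Lemma~\ref{lem:simple}, reading $0\cdot\ln\infty$ as zero.
\begin{itemize}
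\item If $\pi\ge P$, it equals $PA\le P\ln\frac{2-P}P\le\kappa$.
\item If $\pi<P$ and $A'=0$, it equals $\pi A\le\pi\ln\frac{2-\pi}\pi\le\kappa$.
\item If $\pi<P$ and $A'>0$, it equals $P\ln(k/P)+\pi\ln2$, where $k=1-\pi/2$. The function $t\ln(k/t)$ decreases for $t\ge k/e$. So for $\pi\ge1/e$ we may replace $P$ by $\pi$, which gives $\pi\ln\frac{2-\pi}\pi\le\kappa$. For $\pi<1/e$, the expression is at most
\[
\frac ke+\pi\ln2\le\frac1e+\frac1e\Big(\ln2-\frac1{2e}\Big)<0.556\,.\qedhere
\]
\end{itemize}
\end{proof}

\subsection{Schemes}
Fix an agent and a point $x$ as in Lemma~\ref{lem:settle}. Call an element \emph{exceptional} if it is free and fractional, or if it lies in a block with at least three elements. Every other element lies in a balanced pair or has $x_j\in\{0,1\}$. Let $S_0=\{j:x_j=1\}$.

By \ref{r:tight} and \ref{r:two}, a block with three elements is a slot, and a block with four elements is a slot or has rank three. Since the excess is at most two, the exceptional elements form one of the following.
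\begin{enumerate}[label=(\Alph*)]
\item\label{c:block} One block with three or four elements.
\item\label{c:free} At most two free elements.
\item\label{c:mixed} One free element and one slot with three elements.
\item\label{c:slots} Two slots with three elements each.
\end{enumerate}

A \emph{scheme} is a laminar family of sets of exceptional elements. To define it, we may first replace one element of a slot by two copies. They stay in the slot, have the same cost, and share the $x$-value. An \emph{outcome} of the scheme is a set $S$ that consists of $S_0$ and some exceptional elements, such that
\begin{equation}\label{eq:scheme}
\lfloor x(T)\rfloor\le|S\cap T|\le\lceil x(T)\rceil\qquad\text{for all $T$ in the scheme.}
\end{equation}

We describe the balanced pairs by a single number. Let $W_0$ be the sum of their smaller costs, and let $\bar W=\sum c_jx_j$ over their elements. Any choice of one element from each balanced pair has total cost in $[W_0,2W_0]$. A \emph{rounding} of a scheme is a joint distribution of an outcome $S$ and a number $W\in[W_0,2W_0]$, such that $\Ex W=\bar W$ and $\Pr[j\in S]=x_j$ for every exceptional $j$.

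Let $\varphi=\ln$ if $x$ is zero on all large elements, and let $\varphi=\lnm$ otherwise.

\begin{lemma}\label{lem:scheme}
We can find in polynomial time a scheme such that no outcome contains two large elements, and every rounding satisfies $\Ex\varphi(R(S)+W)\ge-\kappa$.
\end{lemma}

We prove this lemma separately for the four cases. By \eqref{eq:budget}, the large elements have total mass at most one. So an outcome could contain two of them only if both are fractional, and this will be excluded in case~\ref{c:free}.

For an outcome $S$, let $U=R(S)$. Define $K=K(S)$ like $R(S)$, except that in each cut pair and each slot we take the sum of the costs in $S$ instead of their maximum. Let $r=R(S_0)$ and $K_0=K(S_0)$. A cut pair has $a+b\le\frac32a$, so
\begin{equation}\label{eq:K0}
K_0\le\tfrac32r\,.
\end{equation}
A block of rank three will always receive a basis. Thus the budget equation says that every rounding satisfies $\Ex K+\Ex W=1$. By Lemma~\ref{lem:avg}, it therefore suffices to find a constant $u\ge0$ such that
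\begin{equation}\label{eq:goal}
U\ge u\ \text{ for every outcome,}\qquad\text{and}\qquad\Ex\Gamma\ge\Ex K\ \text{ for every rounding.}
\end{equation}
We do this in the first three cases. The fourth needs a further argument.

\subsection{One block, or only free elements}
\paragraph{Case \ref{c:block}}
The scheme is $\{L\}$, where $L$ is the exceptional block. If $L$ is a slot, then an outcome contains exactly one of its elements. If $L$ has rank three, then an outcome contains $L-j$ for some $j$. This set has mass greater than two, so it is a basis, and its value is $p(L)+\rho(L)-p_j$. In both cases, the possible values $g$ of the block lie in an interval of length at most one.

Let $g_0$ be the smallest of them, and let $u=r+g_0$. We have $U=r+g$ and $K=K_0+g\le\frac32r+g$. This is at most $\frac32U$, at most $U+u$, and at most $\frac32u+1$. So $\Gamma\ge K$ for every outcome.

\paragraph{Case \ref{c:free}}
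The scheme is $\{F\}$, where $F$ is the set of exceptional elements. If both of them are large, then $x(F)\le1$ and no outcome contains both.

If $x(F)\le1$, let $S^*=S_0$. Otherwise let $S^*$ be the set $S_0+f$, $f\in F$, with the smaller value of $R$. Put $u=R(S^*)$. Every outcome $S$ satisfies $U\ge u$ and $|S\setminus S^*|\le1$.

As in \eqref{eq:K0}, we have $K\le\frac32U$ and $K\le K(S^*)+1\le\frac32u+1$. The difference $K-U$ is the sum of the smaller costs of the cut pairs contained in $S$. Each of these pairs meets $S^*$, so it contributes at least its smaller cost to $u$. Hence $K\le U+u$, and again $\Gamma\ge K$ for every outcome.

\subsection{A free element and a slot}
In case~\ref{c:mixed}, let $f$ be the free element, let $y=x_f$, and let $L$ be the slot. Suppose first that $f$ is the cheaper element of a cut pair whose other element is in $S_0$. Then $f$ does not affect $U$, and $K_0+c_f\le\frac32r$. So the scheme $\{L\}$ and the argument of case~\ref{c:block} apply.

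Otherwise, let $d=R(S_0+f)-r$ and $b=c_f-d$. If $f$ has a partner in $S_0$, then $b$ is the cost of this partner, and their cut pair contributes $b$ to both $r$ and $K_0$. If not, then $b=0$. In both cases,
\begin{equation}\label{eq:db}
0\le b\le\min\{d,r\}\,,\qquad d+b\le1\,,\qquad K_0\le\tfrac32r-\tfrac b2\,.
\end{equation}

Let $z$ be the smaller of $y$ and $x(\{j\in L:c_j<d\})$. Let $Z$ be a cheapest part of $L$ of mass $z$, copying one element if necessary, and let $H=L\setminus Z$. Put
\[
\theta=\min\Big\{d,\ \min_{j\in H}c_j\Big\}\,,\qquad\tau=\max\{\theta,b\}\le d\,.
\]
All costs in $Z$ are at most $\theta$. If $z<y$, then $\theta=d$. The scheme is $\{H,\ Z,\ H+f,\ L+f\}$.

An outcome contains at most one element of $H$, at most one of $Z$, at least one of $H+f$, and at most two of $L+f$. Thus $U\ge u$ for $u=r+\theta$. With $\sigma=U-r$, we have
\[
\Gamma-\tfrac32r=\min\big\{\tfrac32\sigma,\ \ \sigma+\theta+\tfrac r2,\ \ \tfrac32\theta+1\big\}\,.
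\]
There are three kinds of outcomes.
\begin{itemize}
\item The outcome contains an element of $H$, of cost $c$, and does not contain $f$. Then $\sigma=c\in[\theta,1]$, so the minimum is at least $c+\theta/2$.
\item The outcome contains $f$ and an element of $H$, of cost $c$. Then it avoids $Z$. Also $x(H+f)>1$, so $z<y$ and $\theta=\tau=d$. Here $\sigma=c+d$, and the minimum is at least $c+d+\tau/2$.
\item The outcome contains $f$ and avoids $H$. Let $c\le\theta$ be the cost of its element of $Z$, or $c=0$ if it has none. Here $\sigma=c+d$, and the minimum is again at least $c+d+\tau/2$. For the three terms, this follows from $\tau\le d$, from $\tau\le\theta+r$, and from $\frac32\theta+1\ge c+\frac\theta2+d+b$.
\end{itemize}
Hence every outcome satisfies
\[
\Gamma\ge\tfrac32r+c(S\cap L)+\big(d+\tfrac\tau2\big)\one[f\in S]+\tfrac\theta2\one[f\notin S]-\theta\,\one[f\notin S,\ S\cap Z\ne\emptyset]\,.
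\]
The last event has probability at most $\min\{y,1-y\}$. We also have $K=K_0+c(S\cap L)+(d+b)\one[f\in S]$. By \eqref{eq:db},
\[
\Ex\Gamma-\Ex K\ge\big(\tfrac12-y\big)b+\tfrac y2\tau+\tfrac{1-y}2\theta-\theta\min\{y,1-y\}\,.
\]
For $y\le\frac12$, this is at least $\frac\theta2-\theta y\ge0$. For $y\ge\frac12$, it is at least $\big(\frac12-y+\frac y2-\frac{1-y}2\big)\tau=0$. This proves \eqref{eq:goal}.

\subsection{Two slots}
In case~\ref{c:slots}, let $L_1$ and $L_2$ be the two slots. Divide $L_1\cup L_2$ into a most expensive part $H$ and a cheapest part $\bar H$, each of mass one, copying one element if necessary. Let $\theta$ be the least cost in $H$.

If $\theta=0$, we take the scheme $\{H\}$ and $u=r$. An outcome whose element of $H$ has cost $c$ satisfies $U=r+c$ and $K=K_0+c\le\Gamma$. So \eqref{eq:goal} holds.

Now assume that $\theta>0$. Then \eqref{eq:budget} shows that $S_0$ contains no large element, so $\varphi=\ln$. Define
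\[
T=\{j\in H:c_j>2\theta\}\,,\qquad Z=\{j\in\bar H:c_j<\theta/2\}\,,\qquad L_k'=L_k\setminus(T\cup Z)\quad(k=1,2)\,.
\]
We consider two schemes. For each outcome, we specify a set $C$ of \emph{credited} elements.
\begin{itemize}
\item \emph{Scheme 1} is $\{H\}$. An outcome contains exactly one element of $H$, and this element is credited.
\item \emph{Scheme 2} is $\{T,\ Z,\ L_1',\ L_2',\ L_1\cup L_2\}$. An outcome contains exactly two exceptional elements, and at most one from each of $T$, $Z$, $L_1'$ and $L_2'$. If it has an element of $T$, then only this element is credited. Otherwise its elements of $L_1'\cup L_2'$ are credited.
\end{itemize}
The credited elements lie in different slots, so $U\ge r+c(C)$.

We first reduce the analysis to the situation where the two slots use the whole budget. For $j\in T$, define $q_j\in(0,1]$ by $c_j=q_j+(1-q_j)\,2\theta$, and let $s_j=2(1-q_j)$. For the other exceptional elements, let $q_j=0$ and $s_j=c_j/\theta$. Then $c_j=q_j+\theta s_j$ for all of them. With sums over $L_1\cup L_2$, define
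\[
P=1-\sum_jx_jq_j\,,\qquad N=\sum_jx_js_j>0\,,\qquad\theta^*=P/N\,,\qquad c_j^*=q_j+\theta^*s_j\,.
\]
The budget equation reads $K_0+\bar W+\theta N=P$. So $0<P\le1$ and $\theta^*\ge\theta$.

\begin{claim}\label{cl:reduce}
If a rounding of either scheme satisfies $\Ex\ln c^*(C)\ge-\kappa$, then $\Ex\ln(U+W)\ge-\kappa$.
\end{claim}
\begin{proof}
Let $\lambda=\theta/\theta^*$. Then $c_j=\lambda c_j^*+(1-\lambda)q_j$ and $K_0+\bar W=(1-\lambda)P$. The claim is clear if $\lambda=1$. Otherwise
\[
U+W\ge\lambda c^*(C)+(1-\lambda)(U'+W')\,,\quad\text{where}\quad u=\frac r{1-\lambda}\,,\quad U'=u+q(C)\,,\quad W'=\frac W{1-\lambda}\,.
\]
In both schemes, an outcome has at most one element of $T$, and this element is credited. So $q(C)\in[0,1]$ and $\Ex q(C)=1-P$. The variable $\Gamma'$ that Lemma~\ref{lem:avg} defines from $U'$ and $u$ is at least $\frac32u+q(C)$. By \eqref{eq:K0},
\[
\Ex\Gamma'+\Ex W'\ge\frac{K_0+\bar W}{1-\lambda}+1-P=1\,.
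\]
Hence $\Ex\ln(U'+W')\ge-\kappa$, and the claim follows from the concavity of $\ln$.
\end{proof}

\begin{claim}\label{cl:two}
For one of the two schemes, every rounding satisfies $\Ex\ln c^*(C)\ge-0.549$. We can find this scheme in polynomial time.
\end{claim}
\begin{proof}
We have $s_j\in[1,2]$ on $H\setminus T$, and $s_j\in[0,1]$ on $\bar H$. Let $\Delta_j=2-s_j$ for $j\in H\setminus T$, and let $\Delta_j=0$ for $j\in T$. Define
\[
\Delta=\sum_{j\in H}x_j\Delta_j\in[0,1]\,,\qquad\mu=\sum_{j\in\bar H}x_js_j\in[0,1]\,,\qquad\eta=\tfrac32\Delta+3\mu-\tfrac72\,.
\]
Since $s_j=2(1-q_j)-\Delta_j$ on $H$, we have $N=2P-\Delta+\mu$. We use Scheme~1 if $\eta\le0$, and Scheme~2 otherwise.

\emph{Scheme 1.} For $j\in H$, let
\[
\alpha_j=(1-q_j)\ln(2\theta^*)-\Delta_j\ln2\,.
\]
Then $\ln c_j^*\ge\alpha_j$. For $j\in T$, this is the concavity of $\ln$. For $j\in H\setminus T$, it is the bound $\ln s\ge(s-1)\ln2$ on $[1,2]$. So every rounding of Scheme~1 has $\Ex\ln c^*(C)\ge\alpha$, where
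\[
\alpha=\sum_{j\in H}x_j\alpha_j=-P\ln\frac NP+(P-\Delta)\ln2\,.
\]
Lemma~\ref{lem:simple} with $k=11/5$ gives
\[
\alpha\ge-\big(\ln\tfrac{11}{10}-\tfrac1{11}\big)P-\big(\ln2-\tfrac5{11}\big)\Delta-\tfrac5{11}\mu\ge-0.005-0.24\Delta-0.455\mu\,.
\]
Substituting $\mu=\frac76-\frac\Delta2+\frac\eta3$ and using $\Delta\le1$, we obtain
\begin{equation}\label{eq:alpha}
\alpha\ge-0.549-\tfrac{0.455}3\eta\,.
\end{equation}
This proves the claim if $\eta\le0$.

\emph{Scheme 2.} Define
\[
\omega_j=\begin{cases}
\alpha_j-\frac12\ln(4\theta^*)&j\in T\,,\\
\frac12\ln(2\theta^*s_j)&j\in L_1'\cup L_2'\,,\\
\frac12\ln(\theta^*/4)&j\in Z\,.
\end{cases}
\]
Let $j$ and $k$ be the exceptional elements of an outcome. Then $\ln c^*(C)\ge\omega_j+\omega_k$. If $j\in T$, this holds because $\omega_k\le\frac12\ln(4\theta^*)$. If $j,k\in L_1'\cup L_2'$, it is the inequality between the arithmetic and geometric means. If $j\in L_1'\cup L_2'$ and $k\in Z$, it is equivalent to $s_j\ge\frac12$. So every rounding has $\Ex\ln c^*(C)\ge\sum_jx_j\omega_j$.

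Next we check that
\begin{align*}
\omega_j+\tfrac12\ln\theta^*&\ge\alpha_j+\big(\tfrac32\Delta_j-1\big)\ln2&&\text{for }j\in H\,,\\
\omega_j-\tfrac12\ln\theta^*&\ge\big(3s_j-\tfrac52\big)\ln2&&\text{for }j\in\bar H\,.
\end{align*}
The first line is an equality on $T$. On $H\setminus T$, its left-hand side is at least $\ln\theta^*+\frac{s_j}2\ln2=\alpha_j+\frac{\Delta_j}2\ln2$, and $\Delta_j\le1$. The left-hand side of the second line equals $-\ln2$ on $Z$, where $s_j<\frac12$. On $\bar H\setminus Z$, it equals $\frac12\ln(2s_j)\ge(s_j-\frac12)\ln2$, and $s_j\le1$.

Multiply these inequalities by $x_j$ and add them. Since $x(H)=x(\bar H)=1$, we get $\sum_jx_j\omega_j\ge\alpha+\eta\ln2$. For $\eta>0$, this is at least $-0.549$ by \eqref{eq:alpha}.
\end{proof}

Claims~\ref{cl:reduce} and~\ref{cl:two} settle case~\ref{c:slots}. This completes the proof of Lemma~\ref{lem:scheme}.

\subsection{Constructing the affine function}\label{sec:affine}
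\begin{proof}[Proof of Lemma~\ref{lem:settle}]
Take the scheme of Lemma~\ref{lem:scheme}. Let $\cQ'$ be the laminar polytope that the bounds \eqref{eq:scheme} define on the at most seven exceptional elements. Its vertices correspond to the outcomes. These elements all have $0<x_j<1$, and each pair of bounds in \eqref{eq:scheme} is either an equation or strict at $x$. So $x$ lies in the relative interior of $\cQ'$, and some rounding gives positive probability to every outcome. Let
\[
\Psi(S,W)=\beta(S)+\varphi(R(S)+W)\,.
\]
This is finite for all outcomes $S$ and all $W\in[W_0,2W_0]$. For $W_0>0$ this is clear. For $W_0=0$, apply Lemma~\ref{lem:scheme} to the rounding just found.

Now minimize $\Ex\Psi(S,W)$ over the roundings with $W\in\{W_0,2W_0\}$. This is a feasible linear program of constant size. By Lemma~\ref{lem:scheme}, its value is at least $\beta^\top x-\kappa$. An optimal dual solution is an affine function $\ell'$ such that
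\[
\ell'(x,\bar W)\ge\beta^\top x-\kappa\,,\qquad\ell'(\chi_S,W)\le\Psi(S,W)\quad\text{for all outcomes $S$ and $W\in\{W_0,2W_0\}$}\,.
\]
As $\Psi$ is concave in $W$, the second inequality extends to all $W\in[W_0,2W_0]$. We choose a basic dual solution. Its encoding length is then polynomial in that of $W_0$ and the rounded values of $\Psi$, independently of $x$.

Let $\cQ$ be defined by the constraints of $\cQ'$, by requiring mass one on each balanced pair, and by fixing the integral coordinates of $x$. Obtain $\ell$ from $\ell'$ by substituting for $W$ the linear function that gives the total cost of the balanced pairs. Then $x\in\cQ$, and (i) holds.

Let $S$ be a proper set with $\chi_S\in\cQ$. It consists of an outcome and one element from each balanced pair. Hence $\ell(\chi_S)\le\beta(S)+\varphi(R(S))$. If $S$ has no large element, this is at most $\ln R(S)\le\ln(v_i(S)/h_i)$ by \eqref{eq:valid}. Otherwise $S$ has exactly one large element $j$, and $\varphi=\lnm\le0$. Then $\ell(\chi_S)\le\beta_j\le\ln(v_i(S)/h_i)$ by monotonicity. This proves (ii).
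\end{proof}

\section{Conclusions and future work}\label{sec:concl}
We have shown that asymmetric Nash social welfare can be approximated within $1.746$ for monotone gross substitutes valuations, and hence for Rado valuations. The guarantee holds against the value of \eqref{relax}. By Lemma~\ref{lem:phi} and concavity, this value is at least that of the configuration LP of~\cite{FL}. So the integrality gap of the configuration LP for these valuations is at most $1.746$. It is at least $e^{1/e}$, already for additive valuations with arbitrary weights~\cite{BFHLZ}. We do not know its exact value.

A natural next target is a factor below $e/(e-1)$. By the hardness result of~\cite{GKK}, this would show that the problem is strictly easier to approximate for GS valuations than for submodular valuations, unless $\mathrm P=\mathrm{NP}$. Our loss beyond $e^{1/e}$ is governed by the pairs. We cut every unbalanced pair, and we allow the worst correlation between the balanced pairs and the large items. Cutting only a few well-chosen pairs might reduce both losses.

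The method does not directly extend to submodular valuations. Phase~I evaluates the concave closure exactly, and Phase~II needs the demanded sets of a given size to form a matroid.

\end{document}
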